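\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\x{{\mathbf{x}}}\def\y{{\mathbf{y}}}\def\z{{\mathbf{z}}}\def\w{{\mathbf{w}}}
\def\p{{\mathbf{p}}}\def\q{{\mathbf{q}}}\def\g{{\mathbf{g}}}\def\e{{\mathbf{e}}}
\def\bu{{\mathbf{u}}}\def\bv{{\mathbf{v}}}\def\ba{{\mathbf{a}}}\def\bb{{\mathbf{b}}}
\def\bc{{\mathbf{c}}}\def\bo{{\mathbf{o}}}\def\zero{{\mathbf{0}}}\def\one{{\mathbf{1}}}
\def\bpi{{\boldsymbol{\pi}}}\def\Sig{{\boldsymbol{\Sigma}}}
\def\bC{{\mathbf{C}}}\def\bS{{\mathbf{S}}}\def\bG{{\mathbf{G}}}\def\I{{\mathbf{I}}}\def\Z{{\mathbf{Z}}}
\newcommand{\mK}{\mathcal{K}}\newcommand{\mF}{\mathcal{F}}\newcommand{\mV}{\mathcal{V}}
\newcommand{\mY}{\mathcal{Y}}\newcommand{\mA}{\mathcal{A}}\newcommand{\mS}{\mathcal{S}}
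\newcommand{\mU}{\mathcal{U}}\newcommand{\mL}{\mathcal{L}}\newcommand{\mX}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}\newcommand{\E}{\mathbb{E}}\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Gradient Complexity of Frank-Wolfe Algorithms under Complementarity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a $\beta$-smooth convex function over a compact convex set of diameter $D$ that is accessed through a linear optimization oracle (LOO). Under a complementarity condition with dimension $r$ and measure $\delta$, Garber's accelerated Frank-Wolfe algorithms make $O(\sqrt{\beta D^2/\epsilon})$ first-order (FO) calls and have a burn-in phase of order $\kappa=\beta D/\delta$ iterations. We show that the same condition allows a polylogarithmic dependence on $\epsilon$, and that the burn-in can itself be accelerated. For polytopes we give a deterministic algorithm with $\tilde O(r+r^{1/4}\sqrt{\kappa})$ FO calls and $\tilde O(r+\kappa)$ LOO calls. Both counts are optimal up to logarithmic factors among deterministic methods in high dimension, including the exponent $1/4$. For the spectrahedron and the nuclear norm ball, the same algorithm makes $\tilde O(r^2+r\sqrt{\beta/\delta})$ FO calls and $\tilde O(r^2+\beta/\delta)$ LOO calls, and uses no sparse projections. It needs neither quadratic growth nor knowledge of $r$ and $\delta$.
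\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the problem
\begin{align}\label{eq:prob}
\min_{\x\in\mK}f(\x),
\end{align}
where $\mK$ is a compact convex subset of a Euclidean space $\E$, of diameter at most $D$, and $f:\E\to\reals$ is convex with a $\beta$-Lipschitz gradient. A first-order (FO) oracle returns the value and gradient of $f$ at a point of $\E$. A linear optimization oracle (LOO) returns a minimizer over $\mK$ of a given linear function. Our main examples are polytopes, the spectrahedron (positive semidefinite matrices of unit trace), and the unit nuclear norm ball.

To reach error $\epsilon$, the Frank-Wolfe (FW) method makes $O(\beta D^2/\epsilon)$ calls to each oracle \cite{jaggi}. Conditional gradient sliding \cite{cgs} lowers the FO count to $O(\sqrt{\beta D^2/\epsilon})$. Garber \cite{garber} showed that the LOO count can be lowered too under a \emph{complementarity condition} (Definition \ref{def:comp}). For a polytope, the condition says that the optimal gradient separates a face of dimension $r$ from the remaining vertices with margin $\delta$. Put $\kappa=\beta D/\delta$. After a burn-in of $O(\kappa)$ iterations and $\tilde O(\kappa^2)$ LOO calls, Garber's method works inside that face, and its remaining LOO count scales with $r/\sqrt\epsilon$. A second method in \cite{garber} treats the matrix domains using low-rank projections. Both make $O(\sqrt{\beta D^2/\epsilon})$ FO calls, which is optimal when no complementarity is assumed.

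Smaller FO counts are known in other settings. Linear rates that depend on the sparsity of the solution, rather than on the ambient dimension $n$, have been obtained under quadratic growth \cite{garber20,garberDI,garberSpec}. Without a growth assumption, Halbey, Welzel and Pokutta \cite{hwp} obtain logarithmic dependence on $\epsilon$ by cutting planes, even for nonsmooth $f$, using $\tilde O(n)$ FO calls and $\tilde O(n^2)$ LOO calls. On the $\ell_1$-ball, $\tilde O(\epsilon^{-1/3})$ FO calls suffice \cite{mbgm}. None of these results determines how many gradients are needed under complementarity alone.

For polytopes we answer this question up to logarithmic factors. The deterministic, dimension-independent FO complexity is
\begin{align}\label{eq:answer}
\tilde\Theta\Big(\min\Big\{\sqrt{\beta D^2/\epsilon},\; r+r^{1/4}\sqrt{\kappa}\Big\}\Big),
\end{align}
and one algorithm attains it together with a near-optimal LOO count. Compared with \cite{garber}, the dependence on $\epsilon$ becomes polylogarithmic for both oracles, and the geometric constants of the polytope disappear. For fixed $r$, the burn-in drops from $\kappa$ to $\sqrt\kappa$ FO calls, and from $\kappa^2$ to $\kappa$ LOO calls. Table \ref{table} lists the bounds.

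\begin{table}[t]
\centering\footnotesize\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}\hline
Result & \#FO calls & \#LOO calls & \#sparse proj.\\\hline
Sliding \cite{cgs} & $\sqrt{E}$ & $E$ & 0\\\hline
Polytopes, \cite[Theorem 3]{garber} & $\sqrt E$ & $\min\{\kappa^2,\kappa\mu^2D^2n\}+r\mu_{\mF}^2D_{\mF}^2\sqrt E$ & 0\\\hline
Polytopes, Theorem \ref{thm:poly} & $r+r^{1/4}\sqrt\kappa$ & $r+\kappa$ & 0\\\hline
Lower bound, Theorem \ref{thm:lower} & $r+r^{1/4}\sqrt\kappa$ & $r+\kappa$ & --\\\hline
Matrices, \cite[Theorem 5]{garber} & $\sqrt E$ & $\kappa^2+\sqrt E$ & $\sqrt E$\\\hline
Matrices, Theorem \ref{thm:mat} & $r^2+r\sqrt\kappa$ & $r^2+\kappa$ & 0\\\hline
\end{tabular}
\caption{Oracle counts up to logarithmic factors, with $E=\beta D^2/\epsilon$ and $\kappa=\beta D/\delta$. Every FO entry is understood as its minimum with $\sqrt E$, and every LOO entry as its minimum with $E$. The geometric constants $\mu,\mu_{\mF}$ and the face diameter $D_{\mF}$ are those of \cite{garber}. For the matrix domains $D=\Theta(1)$.}\label{table}
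\end{table}

The usual way to exploit complementarity is to wait until the gradient is within $O(\delta)$ of its optimal value, at which point the face is identified \cite{gm,garber20,garber}. The accelerated rate guarantees this only after order $\kappa$ iterations, which is too late for \eqref{eq:answer}. We instead maintain a guess $\mU$ for the subspace of the face and run a cutting-plane method in $\mU$. Its cuts are averages of short runs of accelerated steps. To cancel the component of a cut outside $\mU$, we add a small linear \emph{tilt} to the next run. Either the LOO certifies that the tilt is harmless, or a Lagrange multiplier supplies a new direction for $\mU$. We cannot test whether an individual direction is close to the face. However, one potential function bounds the sum of their distances from it, and the same potential bounds the oracle calls.

Several ingredients are classical. Our barrier is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{tke}, with a regularizer like that of confidence-weighted learning \cite{cw}. Using LOO answers as cuts in the dual space is an established idea; see \cite{hwp} and its references. A cutting-plane method in a growing subspace appears in \cite{gladin}. Our basic step follows FISTA \cite{fista} and the linear coupling view of acceleration \cite{coupling}, with the upper model familiar from smooth convex interpolation \cite{thg}. The determinant argument that bounds $\dim\mU$ comes from the analysis of greedy reduced bases \cite{dpw}. The tilt mechanism, the joint accounting of the two oracles, and the polytope behind the FO lower bound are, to our knowledge, new.

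Section \ref{sec:prel} fixes notation and reduces the complementarity conditions to one geometric property. Section \ref{sec:barrier} introduces the barrier and proves two lemmas about it. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:main} derives the upper bounds. Section \ref{sec:lower} proves the lower bounds.

\section{Notation and Preliminaries}\label{sec:prel}
\subsection{Notation}
Norms are Euclidean (Frobenius for matrices), and $\|\g\|_\Sig=\sqrt{\g^\top\Sig\g}$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in nonincreasing order. The orthogonal projection onto a subspace $\mU$ is $\Pi_\mU$. The notation $O(\cdot)$ hides universal constants only.

Let $\mX^*$ and $f^*$ be the optimal set and value of \eqref{eq:prob}. The gradient takes a single value $\nabla f^*$ on $\mX^*$ \cite[Lemma 7]{garber}. Define the affine function
\[
\Delta(\x)=\ip{\nabla f^*}{\x-\x^*},\qquad \x^*\in\mX^*.
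\]
It does not depend on the choice of $\x^*$. It satisfies $\Delta\ge0$ on $\mK$ and $\Delta\le f-f^*$ on $\E$.

\subsection{Complementarity conditions and thinness}
We use the conditions of \cite{garber}, treating $r\ge1$ as an upper bound on the dimension.

\begin{definition}\label{def:comp}
The complementarity condition with parameters $(r,\delta)$, $\delta>0$, holds in the following cases.
\begin{itemize}
\item $\mK$ is a polytope, some face $\mF\supseteq\mX^*$ has dimension at most $r$, and every vertex $\bv\notin\mF$ satisfies $\Delta(\bv)\ge\delta\,\dist(\bv,\mX^*)$.
\item $\mK$ is the $n\times n$ spectrahedron and $\lambda_{n-r}(\nabla f^*)-\lambda_n(\nabla f^*)\ge\delta$.
\item $\mK$ is the unit nuclear norm ball and $\sigma_1(\nabla f^*)-\sigma_{r+1}(\nabla f^*)\ge\delta$.
\end{itemize}
\end{definition}

We need only one consequence of these conditions: feasible points with small $\Delta$ lie near a low-dimensional subspace.

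\begin{definition}\label{def:thin}
Let $h>0$. A pair $(d,k)$, with an integer $d\ge1$ and a real $k\ge1$, is \emph{thin at level $h$} if some affine subspace $\mS$ of dimension at most $d-1$ satisfies
\[
\dist(\x,\mS)\le k\sqrt{h/\beta}\,\big(1+\Delta(\x)/h\big)\qquad\text{for all }\x\in\mK.
\]
\end{definition}

\begin{lemma}\label{lem:thin}
Let $0<h\le\beta D^2$ and $R=\sqrt{\beta D^2/h}$. The pair $(1,R)$ is thin at level $h$. Under Definition \ref{def:comp}, so is $(r+1,\max\{1,\kappa/R\})$ for polytopes, and so is $(r^2+1,\max\{1,\sqrt{\beta/\delta}\})$ for the two matrix domains.
\end{lemma}

The proof is in Appendix \ref{app:thin}.

\section{An Ellipsoidal Barrier and Two Key Lemmas}\label{sec:barrier}
Fix a Euclidean space $\mathbb H$, a center $\bo\in\mathbb H$ and a scale $\tau>0$. For $\Sig\succ0$ let
\[
\Omega(\Sig)=\sum\nolimits_i\big(\lambda_i(\Sig)-\tau-\tau\log(\lambda_i(\Sig)/\tau)\big)\ge0 .
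\]
Up to an additive constant, this is $\operatorname{Tr}\Sig-\tau\log\det\Sig$. For a finite family $\mA$ of affine functions on $\mathbb H$, define
\begin{align}\label{eq:barrier}
B_\mA(\bu)=\|\bu-\bo\|^2+\min\big\{\Omega(\Sig):\ \Sig\succ0,\ \|\nabla A\|_\Sig\le A(\bu)\ \ \forall A\in\mA\big\},
\end{align}
with $\min\emptyset=+\infty$. The constraints say that the ellipsoid with center $\bu$ and shape $\Sig$ lies in the polyhedron $\{A\ge0\ \forall A\in\mA\}$. In the variables $(\bu,\Sig^{1/2})$, the problem is jointly convex and has compact sublevel sets. Hence $B_\mA$ is closed and strongly convex. It is nonnegative and can only increase when $\mA$ grows.

The first lemma says that a cut increases the barrier by a fixed amount.

\begin{lemma}\label{lem:cut}
Suppose $\bu$ minimizes $B_\mA-\ip{\p}{\cdot}$, with a finite value. If $A_0$ is affine and $A_0(\bu')>2A_0(\bu)$, then
\[
B_{\mA\cup\{A_0\}}(\bu')-\ip{\p}{\bu'}\ \ge\ B_\mA(\bu)-\ip{\p}{\bu}+\tau/17 .
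\]
\end{lemma}
\begin{proof}
Assume that the left side is finite, and let $\Sig,\Sig'$ attain the minima defining $B_\mA(\bu)$ and $B_{\mA\cup\{A_0\}}(\bu')$. Put $\e=\bu'-\bu$ and $\bar\bu=(\bu+\bu')/2$. We have
\[
\ip{\nabla A_0}{\e}>A_0(\bu')/2\ge\|\nabla A_0\|_{\Sig'}/2,
\]
so $\e^\top\Sig'^{-1}\e\ge1/4$ by Cauchy--Schwarz. Write $\Sig=\bC\bC^\top$ and $\Sig'=\bC\bS^2\bC^\top$ with $\bS=\operatorname{diag}(s_i)\succ0$. We construct $\bar\Sig$ that is feasible in \eqref{eq:barrier} at $\bar\bu$ and satisfies
\begin{align}\label{eq:mid}
\operatorname{Tr}\bar\Sig\le\tfrac12\operatorname{Tr}(\Sig+\Sig')+\tfrac14\|\e\|^2,\qquad
\det\bar\Sig\ge\tfrac{33}{32}\sqrt{\det\Sig\,\det\Sig'} .
\end{align}

If some $s_i\le1/2$, take $\bar\Sig=\frac14\bC(\I+\bS)^2\bC^\top$. It is feasible by the triangle inequality, and $\bar\Sig\preceq(\Sig+\Sig')/2$. The determinant ratio is $\prod_i(1+s_i)^2/(4s_i)\ge9/8$.

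Otherwise, let $\bG=\bC\bS\bC^\top$ and $\bar\Sig=\bG+\e\e^\top/4$. For $A\in\mA$, Cauchy--Schwarz gives
\[
\|\nabla A\|_{\bar\Sig}^2\le A(\bu)A(\bu')+\tfrac14\big(A(\bu')-A(\bu)\big)^2=A(\bar\bu)^2,
\]
so $\bar\Sig$ is feasible. Also $\bG\preceq(\Sig+\Sig')/2$ and $\bG\preceq2\Sig'$. The determinant ratio is therefore $1+\e^\top\bG^{-1}\e/4\ge33/32$. This proves \eqref{eq:mid} in both cases.

Let $m'$ be the left side in the lemma and $m=B_\mA(\bu)-\ip{\p}{\bu}$. The quantity $\|\bar\bu-\bo\|^2$ is the average of $\|\bu-\bo\|^2$ and $\|\bu'-\bo\|^2$, minus $\|\e\|^2/4$. So \eqref{eq:mid} and the minimality of $\bu$ give $m\le(m+m')/2-\tau\log(33/32)$. Finally, $2\log(33/32)>1/17$.
\end{proof}

The second lemma says that the barrier stays small when the normals are near a low-dimensional subspace.

\begin{lemma}\label{lem:small}
Let $\mS\subseteq\mathbb H$ be a linear subspace and let $\xi\ge1$. If
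\[
A(\bu)\ge\sqrt\tau\,\big(\|\nabla A\|/\xi+\dist(\nabla A,\mS)\big)\qquad\text{for all }A\in\mA,
\]
then $B_\mA(\bu)\le\|\bu-\bo\|^2+2\tau\dim(\mS)\log\xi$.
\end{lemma}
\begin{proof}
Take $\Sig=\tau(\xi^{-2}\Pi_\mS+\Pi_{\mS^\perp})$ in \eqref{eq:barrier}.
\end{proof}

\section{The LOO-based Algorithm}\label{sec:alg}
The algorithm runs in phases. A phase receives $h\le\beta D^2$ and $\x_0\in\mK$ with $f(\x_0)-f^*\le h$. It must return a feasible point with error at most $3h/4$.

Within a phase we replace $f$ by $\x\mapsto(f(\x_0+\sqrt{h/\beta}\,\x)-f(\x_0))/h$ and transform $\mK$ accordingly. Then $f$ is $1$-smooth and
\[
\zero\in\mK,\qquad f(\zero)=0,\qquad f^*\ge-1,\qquad \|\x\|\le R:=\sqrt{\beta D^2/h}\ \text{ on }\mK .
\]
In these units, put $\ell^*=1+\Delta$. For each thin pair $(d,k)$ there is a \emph{linear} subspace $\mS$ of dimension at most $d$ such that
\begin{align}\label{eq:star}
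\ell^*\le f+2\ \text{ on }\E,\qquad \ell^*\ge1\ \text{ on }\mK,\qquad \dist(\x,\mS)\le k\,\ell^*(\x)\ \text{ on }\mK .
\end{align}
The function $\ell^*$ and the subspace $\mS$ are used only in the analysis.

A phase consists of \emph{trials}, each started from scratch. A trial has positive integer parameters $\bar d,m,Q$, from which we set
\begin{gather*}
L=\lceil\log_2R\rceil+10,\qquad N=36\bar dL^2,\qquad T=NLm,\\
\eta=1/T,\qquad H=1/N,\qquad M=\sqrt{mT}=6m\sqrt{\bar dL^3},\qquad \tau=1/(T+Q).
\end{gather*}

\subsection{The master problem}
Write $\tilde\x=(\x,1)$, and identify an affine function $\ell$ on $\E$ with $(\nabla\ell,\ell(\zero))\in\E\times\reals$, so that $\ell(\x)=\ip{\ell}{\tilde\x}$. For $\bpi\in\E\times\reals$, let $\bpi_\E$ be its component in $\E$. A trial maintains:
\begin{itemize}
\item the set $\mY$ of FO query points and a finite set $\mV\subseteq\mK$, both initially $\{\zero\}$;
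\item a \emph{committed vector} $\bc$ in the cone $\mC_\mV$ generated by $\{\tilde\bv:\bv\in\mV\}$, initially zero;
\item a \emph{tilt} $\bb\in\E$, initially zero, and a linear subspace $\mU\subseteq\E$, initially $\{\zero\}$.
\end{itemize}
Let $\hat f$ be the largest convex function lying below each paraboloid
\[
\x\mapsto f(\y)+\ip{\nabla f(\y)}{\x-\y}+\tfrac12\|\x-\y\|^2,\qquad \y\in\mY .
\]
Then $\hat f\ge f$. For every affine $\ell$ and every $\y\in\mY$, minimizing the paraboloid minus $\ell$ gives
\begin{align}\label{eq:model}
\inf(\hat f-\ell)\le f(\y)-\ell(\y)-\tfrac12\|\nabla f(\y)-\nabla\ell\|^2 .
\end{align}
Let $\Gamma_\mV$ be $1/20$ times the barrier \eqref{eq:barrier} on $\E\times\reals$ with center $\ell_0=(\nabla f(\zero),0)$, scale $\tau$, and the family $\{\ell\mapsto\ell(\bv):\bv\in\mV\}$. The \emph{master problem} is
\begin{gather*}
\Phi=\min_{\x\in\E,\ \bpi\in\mC_\mV}\ \max_\ell\ \mL(\x,\bpi;\ell),\\
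\mL(\x,\bpi;\ell)=\hat f(\x)-\ell(\x)+\ip{\ell}{\bc+\bpi}-\min\{2\ip{\bb}{\bpi_\E},H\}-\Gamma_\mV(\ell).
\end{gather*}
Solving it requires no oracle calls. When $\bb$ and $\bc$ vanish, it is a penalized version of minimizing $\hat f$ over $\conv\mV$. The multiplier $\bpi$ enforces $\ell\ge2\ip{\bb}{\cdot}$ on $\mV$ unless the cap $H$ is reached. The next lemma is proved in Appendix \ref{app:master}.

\begin{lemma}\label{lem:master}
The master problem has a saddle point $(\x,\bpi;\ell)$, and the following hold.
\begin{enumerate}
\item[(a)] If $2\ip{\bb}{\bpi_\E}<H$, then $\ell\ge2\ip{\bb}{\cdot}$ on $\mV$, and $\Phi=\inf(\hat f-\ell)+\ip{\ell}{\bc}-\Gamma_\mV(\ell)$.
\item[(b)] Initially $\Phi\le0$. Enlarging $\mY$ or $\mV$, or multiplying $\bc$ by $1-\eta$, does not increase $\Phi$. Changing $\bb$, or replacing $\bc$ by $\bc+\bpi$, increases $\Phi$ by at most $H$.
\item[(c)] Suppose an affine $\ell'$ satisfies $\ell'\ge0$ on $\mV$ and $\ell'\le\hat f+\alpha$ on $\E$, with $\alpha\le2$. Then $\|\ell'-\ell_0\|^2\le2\alpha$ and $\Phi\ge-\alpha-H+\ip{\ell'}{\bc}-\Gamma_\mV(\ell')$.
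\end{enumerate}
\end{lemma}

\subsection{Accelerated steps}
Apart from the initial query at $\zero$, all oracle calls of a trial are made by Algorithm \ref{alg:step}. It is called from within the procedure \textsc{Cut} defined below.

\begin{algorithm}[ht]
\caption{\textsc{Step}$(\z)$}\label{alg:step}
\begin{algorithmic}[1]
\LOOP
\STATE solve the master problem, obtaining a minimizer $(\x,\bpi)$ and the value $\Phi$
\STATE query $f$ at $\y=(1-\eta)\x+\eta\z$; add $\y$ to $\mY$; set $\bc\gets(1-\eta)\bc$
\REPEAT
\STATE solve the master problem, obtaining $(\x',\bpi';\ell)$ and the value $\Phi'$
\STATE \textbf{if} $\Phi'<-1/2$ \textbf{then} end the trial with outcome \textsc{Low}\label{line:low}
\STATE \textbf{if} $2\ip{\bb}{\bpi'_\E}\ge H$ \textbf{then} \emph{commit}: set $\bc\gets\bc+\bpi'$ and $\mU\gets\mU+\operatorname{span}(\bpi'_\E)$, and abandon the current call of \textsc{Cut}
\STATE call the LOO for $\bv\in\arg\min_{\mK}\ip{\nabla\ell-\bb}{\cdot}$
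\STATE \textbf{if} $\ell(\bv)<\ip{\bb}{\bv}$ \textbf{then} add $\bv$ to $\mV$
\UNTIL{$\ell(\bv)\ge\ip{\bb}{\bv}$}
\STATE \textbf{if} $\Phi'\ge\Phi-\eta/8$ \textbf{then return} $\phi=f(\y)+\ip{\nabla f(\y)}{\cdot-\y}-\ell$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Call an affine function $\phi$ \emph{$\bb$-valid} if $\phi+\ip{\bb}{\cdot}\le f$ on $\mK$. This property is preserved by convex combinations, and it implies $\phi(\zero)\le0$.

\begin{lemma}\label{lem:step}
If \textsc{Step}$(\z)$ returns $\phi$, then $\phi$ is $\bb$-valid and $\phi(\z)\ge-\frac58+\frac1{2\eta}\|\nabla\phi\|^2$.
\end{lemma}
\begin{proof}
The last LOO call shows that $\ell\ge\ip{\bb}{\cdot}$ on $\mK$. Since $\phi\le f-\ell$, validity follows.

Consider the last pass of the outer loop. Let $\bc$ be the committed vector at its start, and let $\Gamma=\Gamma_\mV(\ell)\ge0$ for the final $\mV$ and $\ell$. Lemma \ref{lem:master}(a) gives $\ip{\ell}{\bpi}\ge2\ip{\bb}{\bpi_\E}$. The barrier at the start of the pass is at most $\Gamma$ at $\ell$. Evaluating the initial saddle function at $(\x,\bpi;\ell)$ therefore yields
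\[
\Phi\ge\phi(\x)+\ip{\ell}{\bc}-\Gamma .
\]
On the other hand, Lemma \ref{lem:master}(a) and \eqref{eq:model} give
\[
\Phi'\le\phi(\y)-\tfrac12\|\nabla\phi\|^2+(1-\eta)\ip{\ell}{\bc}-\Gamma .
\]
Subtract $1-\eta$ times the first inequality from the second, and use $\phi(\y)=(1-\eta)\phi(\x)+\eta\phi(\z)$. We obtain
\[
\eta\phi(\z)-\tfrac12\|\nabla\phi\|^2\ \ge\ \eta\Phi'+(1-\eta)(\Phi'-\Phi)\ \ge\ -\tfrac58\eta .\qedhere
\]
\end{proof}

\subsection{From steps to cuts in a subspace}
We combine steps using three nested procedures. Their guarantees apply whenever they return.

\paragraph{\textsc{Block}$(\ba)$.} Put $\z_1=\ba$. For $i=1,\dots,m$, let $\phi_i=\textsc{Step}(\z_i)$, $\q_i=\nabla\phi_i$ and $\z_{i+1}=\z_i-\q_i/\eta$. Return $\phi=\frac1m\sum_i\phi_i$.

By Lemma \ref{lem:step},
\[
\phi_i(\ba)\ge-\tfrac58+\tfrac1{2\eta}\Big(\|\q_i\|^2+2\sum\nolimits_{j<i}\ip{\q_i}{\q_j}\Big).
\]
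The terms in parentheses sum to $\|\sum_i\q_i\|^2$. Thus $\phi$ is $\bb$-valid and
\begin{align}\label{eq:block}
\phi(\ba)\ge-\tfrac58+\tfrac12M^2\|\nabla\phi\|^2 .
\end{align}

\paragraph{\textsc{Segment}$(\ba)$.} Let $\phi_s$ denote the output of $\textsc{Block}(s\ba)$, and let $\q_s=\nabla\phi_s$. If $\ip{\q_0}{\ba}\ge0$, return $\phi_0$. Otherwise, if $\ip{\q_1}{\ba}\le0$, return $\phi_1$. Otherwise, bisect $[0,1]$, keeping endpoints $s<s'$ with $\ip{\q_s}{\ba}<0\le\ip{\q_{s'}}{\ba}$, until $(s'-s)\|\ba\|\le M/4$. Return the convex combination $\phi$ of $\phi_s$ and $\phi_{s'}$ that satisfies $\ip{\nabla\phi}{\ba}=0$.

\begin{lemma}\label{lem:segment}
The output $\phi$ of \textsc{Segment}$(\ba)$ is $\bb$-valid, with $\phi(\ba)\ge-11/16$ and $\|\nabla\phi\|\le2/M$. If $\|\ba\|\le RM$, the procedure uses at most $L$ blocks.
\end{lemma}
\begin{proof}
We show that
\begin{align}\label{eq:seg}
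\min\{\phi(\zero),\phi(\ba)\}\ge-\tfrac{11}{16}+\tfrac14M^2\|\nabla\phi\|^2 .
\end{align}
Together with $\phi(\zero)\le0$, this gives both inequalities. In the first two cases the minimum is attained at the argument of \textsc{Block}, so \eqref{eq:block} applies. In the third case, put $u=M\|\q_{s'}\|$. Then
\[
\phi_{s'}(s\ba)\ge-\tfrac58+\tfrac12u^2-\tfrac14u\ge-\tfrac{11}{16}+\tfrac14u^2 .
\]
The corresponding bound for $\phi_s(s\ba)$ follows from \eqref{eq:block}. The squared norm is convex and $\phi$ is constant on the segment $[\zero,\ba]$, so \eqref{eq:seg} follows. Bisection takes at most $\lceil\log_2R\rceil+2$ halvings.
\end{proof}

\paragraph{\textsc{Cut}$(\ba)$, for $\ba\in\mU$.} Put $\bb_1=\zero$. For $j=1,\dots,L$, set the tilt to $\bb_j$, let $\phi_j=\textsc{Segment}(\ba)$, and put $\bb_{j+1}=-2\Pi_{\mU^\perp}\nabla\phi_j$. Return
\[
\chi=\frac1{1-2^{-L}}\sum_{j=1}^L2^{-j}\big(\phi_j+\ip{\bb_j}{\cdot}\big).
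\]

\begin{lemma}\label{lem:tele}
Every tilt used by \textsc{Cut}$(\ba)$ is orthogonal to $\mU$ and has norm at most $4/M$. The output satisfies
\[
\chi\le f\ \text{ on }\mK,\qquad\chi(\ba)\ge-\tfrac{11}{16},\qquad\|\nabla\chi\|\le1,\qquad\|\Pi_{\mU^\perp}\nabla\chi\|\le2^{-L}.
\]
\end{lemma}
\begin{proof}
All claims but the last follow from Lemma \ref{lem:segment}, $\ip{\bb_j}{\ba}=0$ and $M\ge6$. For the last, the sum telescopes:
\[
\Pi_{\mU^\perp}\sum_{j=1}^L2^{-j}(\nabla\phi_j+\bb_j)=2^{-L}\,\Pi_{\mU^\perp}\nabla\phi_L .\qedhere
\]
\end{proof}

\subsection{Trials}
A trial is the cutting-plane method in Algorithm \ref{alg:trial}. Here $B_\mA$ is the barrier \eqref{eq:barrier} on $\E$ with center $\zero$ and scale $R^2$.

\begin{algorithm}[ht]
\caption{\textsc{Trial}$(\bar d,m,Q)$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE initialize $\mY,\mV,\bc,\bb,\mU$ as above, and set $\mA\gets\emptyset$
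\WHILE{$\min B_\mA\le2\bar dLR^2$}
\STATE $\ba\gets\arg\min B_\mA$; run \textsc{Cut}$(\ba)$
\STATE \textbf{if} it returned $\chi$ \textbf{then} add $\bu\mapsto\ip{\Pi_\mU\nabla\chi}{\ba-\bu}-\frac1{32}$ to $\mA$
\STATE \textbf{if} there have been $\bar d$ commits \textbf{then} end the trial with outcome \textsc{Full}
\ENDWHILE
\STATE end the trial with outcome \textsc{Certified}
\end{algorithmic}
\end{algorithm}

All normals in $\mA$ lie in $\mU$. Projecting onto $\mU$ therefore preserves the constraints in \eqref{eq:barrier}, and so $\ba\in\mU$. Moreover, $\|\ba\|^2\le2\bar dLR^2\le R^2M^2$. Hence Lemmas \ref{lem:segment} and \ref{lem:tele} apply.

\begin{lemma}\label{lem:cost}
A trial ends after at most $22T$ FO calls and $O(T+Q)$ LOO calls. Throughout the trial, $\Phi\le2$.
\end{lemma}
\begin{proof}
A new function in $\mA$ is negative at $\ba$, and it is nonnegative wherever the new barrier is finite. By Lemma \ref{lem:cut} it raises $\min B_\mA$ by at least $R^2/17$. So at most $34\bar dL+1$ calls of \textsc{Cut} return, and at most $\bar d+1$ others are interrupted. This is at most $36\bar dL$ calls in all. Consequently the tilt is set at most $N$ times, and \textsc{Step} is called at most $T$ times.

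By Lemma \ref{lem:master}(b), the increases of $\Phi$ sum to at most $(N+\bar d)H\le2$. Hence $\Phi\le2$. Also, up to the last time that line \ref{line:low} finds $\Phi'\ge-1/2$, the decreases of $\Phi$ sum to at most $5/2$.

Each pass of the outer loop of \textsc{Step} makes one FO call. The pass either returns, commits, ends the trial, or lowers $\Phi$ by more than $\eta/8$. Including the query at $\zero$, there are at most $T+\bar d+1+20T+1\le22T$ FO calls.

Each pass makes at most one LOO call with $\ell(\bv)\ge\ip{\bb}{\bv}$. Consider any other LOO call, made at a saddle point $(\x',\bpi';\ell)$. Let $\ell^+$ be the dual solution after $\bv$ is added. Unless the algorithm then commits or ends, Lemma \ref{lem:master}(a) gives
\[
\ell^+(\bv)\ge2\ip{\bb}{\bv}>2\ell(\bv).
\]
The new value is at most the new saddle function evaluated at $(\x',\bpi';\ell^+)$. Lemma \ref{lem:cut}, with $\p=20(\bc+\bpi'-\tilde\x')$, shows that this is at most the old value minus $\tau/340$. So there are at most $850/\tau+\bar d+1$ such calls.
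\end{proof}

After outcome \textsc{Certified}, the phase returns $\zero$. After outcome \textsc{Low}, we compute a minimizer $\hat\x$ of $\hat f$ over $\conv\mV$. If $\hat f(\hat\x)\le-1/4$, the phase returns $\hat\x$. Otherwise we call the outcome a \emph{false} \textsc{Low}.

\begin{lemma}\label{lem:correct}
Any point returned by a phase is feasible and has error at most $3/4$.
\end{lemma}
\begin{proof}
For $\hat\x$, use $f\le\hat f$ and $f^*\ge-1$. It remains to show that \textsc{Certified} cannot occur when $f^*<-3/4$. In that case, Lemma \ref{lem:tele} gives $\ip{\nabla\chi}{\ba-\x^*}\ge1/16$ for every cut. Therefore each $A\in\mA$ has
\[
\|\nabla A\|\le1,\qquad A(\x^*)\ge\tfrac1{16}-2^{-L}R-\tfrac1{32}\ge\tfrac1{64}.
\]
Lemma \ref{lem:small}, with the subspace $\mU$ and $\xi=64R$, yields
\[
B_\mA(\x^*)\le R^2\big(1+2\bar d\log(64R)\big)\le2\bar dLR^2 .\qedhere
\]
\end{proof}

\section{Complexity for Polytopes and Matrix Domains}\label{sec:main}
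A trial can fail through a false \textsc{Low} or through \textsc{Full}. Thinness excludes these failures by separate conditions on the parameters.

\begin{lemma}\label{lem:low}
If $(d,k)$ is thin and $Q\ge1600k^2+4dL$, then a false \textsc{Low} cannot occur.
\end{lemma}
\begin{proof}
Suppose $\hat f(\hat\x)>-1/4$. By optimality of $\hat\x$, there is $\g\in\partial\hat f(\hat\x)$ such that $\hat\ell=\ip{\g}{\cdot-\hat\x}$ is nonnegative on $\mV$. Also $\hat\ell\le\hat f+1/4$. By \eqref{eq:star}, the function $\ell'=(19\hat\ell+\ell^*)/20$ satisfies $\ell'\le\hat f+7/20$. For $\bv\in\mV$ we have $\|\tilde\bv\|\le2R$, and $k\sqrt\tau\le1/40$, so
\[
\ell'(\bv)\ge\frac{\ell^*(\bv)}{20}\ge\sqrt\tau\Big(\frac{\|\tilde\bv\|}{80R}+\dist(\tilde\bv,\mS\times\reals)\Big).
\]
Lemmas \ref{lem:small} and \ref{lem:master}(c) now give
\[
\Gamma_\mV(\ell')\le\tfrac1{20}\big(1+2\tau(d+1)\log(80R)\big)\le\tfrac1{10},
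\]
and hence $\Phi\ge-\frac7{20}-H-\frac1{10}\ge-\frac12$. This contradicts the outcome \textsc{Low}.
\end{proof}

\begin{lemma}\label{lem:full}
There is a universal constant $C$ with the following property. If $(d,k)$ is thin, $\bar d\ge8dL$ and $m\sqrt{\bar d}\ge CkL^{3/2}$, then \textsc{Full} cannot occur, whatever the value of $Q$.
\end{lemma}
\begin{proof}
Suppose $\bpi_1,\dots,\bpi_{\bar d}$ are committed, and write $\p_i=(\bpi_i)_\E$. We first show that these vectors are collectively close to $\mS$.

By Lemma \ref{lem:cost}, $|\mV|=O(1/\tau)$. Apply Lemma \ref{lem:small} at $\ell^*$, with the subspace spanned by $\{\tilde\bv:\bv\in\mV\}$ and with $\xi=2R$. Since $\|\ell^*-\ell_0\|^2\le4$ by Lemma \ref{lem:master}(c), this gives $\Gamma_\mV(\ell^*)=O(L)$. As $\Phi\le2$, Lemma \ref{lem:master}(c) implies $\ip{\ell^*}{\bc}=O(L)$ after the last commit. Now $\bc=\sum_i\omega_i\bpi_i$, with $\omega_i\ge(1-1/T)^{22T}\ge4^{-22}$. Therefore
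\[
\sum\nolimits_i\ip{\ell^*}{\bpi_i}\le W:=C_1L
\]
for a universal constant $C_1$. Each $\bpi_i$ is a nonnegative combination of lifted feasible points, so \eqref{eq:star} gives
\begin{align}\label{eq:sums}
\sum\nolimits_i\|\p_i\|\le RW,\qquad\sum\nolimits_i\dist(\p_i,\mS)\le kW .
\end{align}

Next, each $\p_i$ is far from the span of its predecessors. At its commit we had $\ip{\bb}{\p_i}\ge H/2$, $\bb\perp\mU$ and $\|\bb\|\le4/M$. Thus, with $C=192C_1$,
\[
\dist\big(\p_i,\operatorname{span}(\p_1,\dots,\p_{i-1})\big)\ge\varrho:=\frac{HM}8=\frac m{48\sqrt{\bar dL}}\ge\frac{4kW}{\bar d}.
\]

Let $\Z$ be the matrix with columns $\p_i$. The product of its $\bar d$ singular values is the product of these distances, so it is at least $\varrho^{\bar d}$. The nuclear norm of a matrix is at most the sum of its column norms. By \eqref{eq:sums}, the $d$ largest singular values of $\Z$ sum to at most $RW$. Since $\Pi_\mS\Z$ has rank at most $d$, we have $\sigma_{d+i}(\Z)\le\sigma_i(\Pi_{\mS^\perp}\Z)$. So the remaining singular values sum to at most $kW$. Put $s=\bar d/d$. The AM--GM inequality gives
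\[
1\le\Big(\frac{RW}{d\varrho}\Big)^d\Big(\frac{kW}{(\bar d-d)\varrho}\Big)^{\bar d-d}\le(Rs)^d\,2^{-\bar d/2}.
\]
Hence $2^{s/2}\le Rs$. But $s\ge8L$ implies $2^{s/4}>R$ and $2^{s/4}>s$, a contradiction.
\end{proof}

The parameters are found by search. List the pairs $(\bar d,m)$ of powers of two in order of nondecreasing product. Start with the first pair and $Q=1$. After a false \textsc{Low}, double $Q$ and keep the pair. After \textsc{Full}, move to the next pair and keep $Q$.

\begin{theorem}\label{thm:phase}
Let $\mK$ be any compact convex set. A phase at level $h$ returns a feasible point with error at most $3h/4$. Simultaneously for all pairs $(d,k)$ that are thin at level $h$, it makes
\[
O\big((d+k\sqrt d)\,L^6\big)\ \text{ FO calls}\qquad\text{and}\qquad O\big((d+k^2)\,L^6\big)\ \text{ LOO calls}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:low}, $Q=O(k^2+dL)$ throughout. By Lemma \ref{lem:full}, the search cannot pass a certain pair with $\bar d=\Theta(dL)$ and $m=O(1+kL/\sqrt d)$. So the phase ends, and every trial has $T\le T^*=O((d+k\sqrt d)L^5)$. Its output is correct by Lemma \ref{lem:correct}.

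The same bounds hold for the thin pair $(1,R)$. They show that there are $O(L)$ doublings of $Q$, $O(L)$ values of the product $\bar dm$, and $O(L)$ pairs with each product. Thus there are $O(L^2)$ trials. Since $T$ is proportional to $\bar dm$, its values over all trials sum to $O(LT^*)$. Lemma \ref{lem:cost} and $2k\sqrt d\le d+k^2$ finish the proof.
\end{proof}

The complete algorithm takes $\beta$, $D$, an accuracy $0<\epsilon\le\beta D^2$ and a point $\bar\x\in\mK$. It first computes $\x_0\in\arg\min_\mK\ip{\nabla f(\bar\x)}{\cdot}$. By smoothness and convexity, $f(\x_0)-f^*\le\beta D^2/2$. It then runs a phase at each level $h_j=(3/4)^j\beta D^2$, $j\ge0$, that exceeds $\epsilon$. Write $\Lambda=\log(2+\beta D^2/\epsilon)$.

\begin{theorem}\label{thm:poly}
For every compact convex $\mK$, the algorithm returns $\x\in\mK$ with $f(\x)-f^*\le\epsilon$, using $O(\sqrt{\beta D^2/\epsilon}\,\Lambda^6)$ FO calls and $O((\beta D^2/\epsilon)\Lambda^6)$ LOO calls. If $\mK$ is a polytope, then for every $(r,\delta)$ satisfying Definition \ref{def:comp}, with $\kappa=\beta D/\delta$,
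\begin{align*}
\#\mathrm{FO}&=O\big(r^{1/4}\sqrt\kappa\,\log^6(2+r\kappa)+r\Lambda^7\big),\\
\#\mathrm{LOO}&=O\big(\kappa\log^6(2+\kappa)+r\Lambda^7\big).
\end{align*}
\end{theorem}
\begin{proof}
There are $O(\Lambda)$ phases. Phase $j$ has $R_j=(4/3)^{j/2}$ and $L_j=O(j+1)$. The general bounds follow by summing Theorem \ref{thm:phase} with the pairs $(1,R_j)$.

For a polytope, use the better of the two pairs in Lemma \ref{lem:thin}. The FO and LOO counts of phase $j$ are then, respectively,
\[
O\Big(\big(r+\min\{R_j,\ \sqrt r\,\kappa/R_j\}\big)L_j^6\Big)\quad\text{and}\quad
O\Big(\big(r+\min\{R_j^2,\ \kappa^2/R_j^2\}\big)L_j^6\Big).
\]
The terms $rL_j^6$ sum to $O(r\Lambda^7)$. The first minimum is at most $r^{1/4}\sqrt\kappa$, and it decays geometrically as $R_j$ moves away from that value. Its contribution is therefore $O(r^{1/4}\sqrt\kappa\log^6(2+r\kappa))$. Likewise, the second minimum is at most $\kappa$ and decays geometrically away from $R_j=\sqrt\kappa$.
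\end{proof}

\begin{theorem}\label{thm:mat}
Let $\mK$ be the spectrahedron or the unit nuclear norm ball. For every $(r,\delta)$ satisfying Definition \ref{def:comp}, the same algorithm makes $O((r^2+r\sqrt{\beta/\delta})\Lambda^7)$ FO calls and $O((r^2+\beta/\delta)\Lambda^7)$ LOO calls.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:phase} and Lemma \ref{lem:thin} in each of the $O(\Lambda)$ phases.
\end{proof}

\begin{remark}[what is counted]
These are oracle bounds, and the auxiliary problems are assumed to be solved exactly. They are explicit convex programs in the stored data, with second-order cone constraints and a log-determinant term. They are much more expensive than the away steps used in \cite{garber}, and we make no claim about running time. Unlike the algorithms of \cite{garber}, ours also uses function values. We have not optimized the constants or the powers of the logarithms.
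\end{remark}

\begin{remark}[the worst case without logarithms]
One may stop the algorithm after $\lceil\sqrt{\beta D^2/\epsilon}\rceil$ FO calls and, if it has not finished, run the appropriate algorithm of \cite{garber}. The FO count is then, up to a constant, the smaller of the two FO bounds. The LOO count is at most the sum of the two LOO bounds.
\end{remark}

\section{Lower Bounds for Polytopes}\label{sec:lower}
In this section an algorithm is given $\beta,D,r,\delta,\epsilon$ and a starting vertex. It learns about $f$ and $\mK$ only through the two oracles, and its queries are unrestricted. The LOO may return any minimizing vertex.

\begin{theorem}\label{thm:lower}
Fix $\beta,D,\delta,\epsilon>0$ and an integer $r\ge1$. Put
\[
X=\min\{\sqrt{\beta D^2/\epsilon},\ r+r^{1/4}\sqrt\kappa\},\qquad Y=\min\{\beta D^2/\epsilon,\ r+\kappa\},
\]
and let $n\ge X+Y$. Consider the instances of \eqref{eq:prob} over polytopes in $\reals^n$ that satisfy the complementarity condition with $(r,\delta)$. Suppose a deterministic algorithm returns a feasible $\epsilon$-optimal point on each of them, with at most $n/2$ oracle calls in total. Then it makes at least $X/44-1$ FO calls on some instance, and at least $Y/12-2$ LOO calls on some instance.
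\end{theorem}

Both proofs use a resisting oracle \cite{ny}. The FO bound perturbs Nesterov's chain quadratic \cite{nesterov} and pairs it with a simplex on which the LOO reveals no new coordinate. The LOO bound is a short variation on the simplex example of \cite{jaggi,lan}; a related construction with a hidden vertex appears in \cite{garberWPO}.

\begin{proof}[Proof of the FO bound]
\emph{The objective.} Let $r',m\ge1$ be integers and let $T=r'm$. For $0\le t\le T$, put $\gamma_t=0$ if $m$ divides $t$, and $\gamma_t=1/(4T)$ otherwise. Define, backwards,
\[
\rho_{t+1}=\gamma_t+\sum_{i=t+2}^T\rho_i^2,\qquad t=T-1,\dots,0 .
\]
By induction, $0\le\rho_i\le1/(2T)$. On $\reals^T$, with the convention $x_0=1$, let
\[
f(\x)=\tfrac12\sum_{i=1}^Ts_i(\x)^2,\qquad s_i(\x)=(1+\rho_i)x_{i-1}-x_i .
\]
This function is convex and $7$-smooth, and $f(\one)\le1/(8T)$. With $a_i=\prod_{j\le i}(1+\rho_j)\ge1$, we have $\sum_is_i(\x)/a_i=1-x_T/a_T$. Hence, by Cauchy--Schwarz,
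\begin{align}\label{eq:gap}
x_T=0\quad\Longrightarrow\quad f(\x)\ge\frac1{2T}\ge f(\one)+\frac3{8T}.
\end{align}
Let $\one_t$ be the indicator vector of the first $t$ coordinates. With $\rho_{T+1}=0$, we have $\partial_if(\one)=-\rho_i+\rho_{i+1}+\rho_{i+1}^2$. Summing over $i>t$ gives
\begin{align}\label{eq:prefix}
\ip{\nabla f(\one)}{\one_t-\one}=\gamma_t .
\end{align}

\emph{The polytope.} For $0\le t\le T$, put $\underline t=m\lfloor t/m\rfloor$ and
\[
\w_t=\one_{\underline t}+\sqrt{r'}\,(\one_t-\one_{\underline t}),\qquad\mK=\conv\{\w_0,\dots,\w_T\}.
\]
These vectors are nonnegative and have squared norm at most $2T$. So $\mK$ has diameter at most $2\sqrt T$. By \eqref{eq:prefix}, $\ip{\nabla f(\one)}{\w_t-\one}=\sqrt{r'}\gamma_t\ge0$. Thus $\one=\w_T$ is optimal, and $\mF=\conv\{\w_0,\w_m,\dots,\w_T\}$ is the face on which $\Delta$ vanishes. It has dimension $r'$ and contains $\mX^*$. The complementarity condition holds with measure $\sqrt{r'}/(8T^{3/2})$, which corresponds to
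\[
\kappa'=112\,T^2/\sqrt{r'} .
\]
When $m=1$ we have $\mF=\mK$, and the condition holds with every measure.

The polytope has the following truncation property. Zeroing the coordinates after the $s$-th maps $\w_t$ to itself if $t\le s$, and to $\w_s$ or $\one_s$ otherwise. Moreover, $\one_s$ lies on the segment $[\w_{\underline s},\w_s]$. Consequently, a linear function of the first $s$ coordinates is minimized over $\mK$ at one of $\w_0,\dots,\w_s$.

\emph{The adversary.} Embed the instance in $\reals^n$ through orthonormal vectors $\e_1,\dots,\e_T$, with $f$ depending only on the coordinates along them. The starting vertex is $\zero$. At the $t$-th FO call, choose $\e_t$ orthogonal to the earlier $\e_i$ and to all queries so far, including the current one.

This query has $x_t=\dots=x_T=0$, so its value and gradient depend only on $\e_1,\dots,\e_t$. A LOO query made after $t$ FO calls is orthogonal to all later $\e_i$. By the truncation property, it can be answered by one of $\w_0,\dots,\w_t$. If the algorithm stops after fewer than $T$ FO calls, choose the remaining $\e_i$ orthogonal to all queries and to the output. These choices are possible when $T<n/2$. The output then has $x_T=0$, and \eqref{eq:gap} applies.

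\emph{The parameters.} Rescale variables and values so that the bounds $7$ and $2\sqrt T$ become $\beta$ and $D$. This preserves $\kappa'$ and turns the error in \eqref{eq:gap} into $3\beta D^2/(224T^2)$. We may assume $Z:=X/22\ge1$. If $Z\le r$, take $r'=\lfloor Z\rfloor$ and $m=1$. Otherwise take $r'=r$ and $m=\lfloor Z/r\rfloor$. In the latter case $r^{1/4}\sqrt\kappa\ge X/2\ge11T$, so $\kappa'\le\kappa$. In both cases the instance belongs to the class and $X/44\le T\le X/22$. The error exceeds $\epsilon$, so the algorithm needs at least $T$ FO calls.
\end{proof}

\begin{proof}[Proof of the LOO bound]
We may assume $N:=\lfloor Y/12\rfloor\ge2$. Take $f(\x)=\frac12\|\x\|^2$ and $\mK=\conv\{\e_1,\dots,\e_N,\p\}$, where the $\e_i$ are orthonormal and $\p=\frac1{2N}\sum_i\e_i$. The diameter is $\sqrt2$. Since $\ip{\p}{\e_i-\p}=1/(4N)$ and $\|\e_i-\p\|\le1$, the vertex $\p$ is optimal, and the face $\{\p\}$ satisfies the complementarity condition with $\kappa'\le6N$. The face $\mK$ has dimension $N$ and satisfies it with every measure. Either $6N\le\kappa$ or $N\le r$, so the rescaled instance belongs to the class.

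Start at $\e_1$. FO calls reveal nothing about $\mK$. At the $t$-th LOO call, choose $\e_{t+1}$ orthogonal to the earlier $\e_i$ and to all queries so far, and return the best of $\e_1,\dots,\e_{t+1}$. Its value $\nu$ is at most $0$. The later $\e_i$ have value $0$, and $\p$ has value at least $\nu/2\ge\nu$. So the answer is correct.

If there are at most $N-2$ LOO calls, choose the remaining $\e_i$, including $\e_N$, orthogonal to all queries and to the output. A feasible output then lies in $\conv\{\e_1,\dots,\e_{N-1}\}$. Its error is at least $\frac1{2N}-\frac1{8N}$, which after rescaling is $3\beta D^2/(16N)>\epsilon$.
\end{proof}

Theorems \ref{thm:poly} and \ref{thm:lower} establish \eqref{eq:answer}. The lower bounds do not cover randomized algorithms, or algorithms that receive an explicit description of $\mK$. In particular, we do not claim that Theorem \ref{thm:mat} is optimal.

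\appendix
\section{Proof of Lemma \ref{lem:thin}}\label{app:thin}
For the pair $(1,R)$, let $\mS$ be a single point of $\mK$.

For a polytope, let $\mS$ be the affine hull of $\mF$. The inequality $\dist(\x,\mS)\le\Delta(\x)/\delta$ holds at every vertex, and hence on $\mK$ by convexity. The claim follows from $(\kappa/R)\sqrt{h/\beta}=h/\delta$.

For the matrix domains, it suffices to find a subspace $\mS$ of dimension at most $r^2$ with $\dist(\cdot,\mS)^2\le2\Delta/\delta$ at the extreme points. Convexity extends this bound to $\mK$, and $\sqrt{2\Delta/\delta}\le\sqrt{h/\delta}\,(1+\Delta/h)$.

For the spectrahedron, let $\Pi$ project onto the span of $r$ bottom eigenvectors of $\nabla f^*$, and let $\mS=\{\Z:\Z=\Pi\Z\Pi\}$. For a unit vector $\bu$, put $s=\|(\I-\Pi)\bu\|^2$. Then
\[
\Delta(\bu\bu^\top)=\bu^\top\nabla f^*\bu-\lambda_n(\nabla f^*)\ge\delta s,\qquad
\dist(\bu\bu^\top,\mS)^2=1-(1-s)^2\le2s .
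\]

For the nuclear norm ball, let $\Pi,\Pi'$ project onto the spans of the top $r$ left and right singular vectors of $\nabla f^*$, and let $\mS=\{\Z:\Z=\Pi\Z\Pi'\}$. For unit vectors $\bu,\bv$, put $s=\|(\I-\Pi)\bu\|^2$ and $t=\|(\I-\Pi')\bv\|^2$. With $\sigma_i=\sigma_i(\nabla f^*)$,
\[
\Delta(\bu\bv^\top)\ge\sigma_1-\sigma_1\sqrt{(1-s)(1-t)}-\sigma_{r+1}\sqrt{st}\ge\delta(s+t)/2,
\]
while $\dist(\bu\bv^\top,\mS)^2=1-(1-s)(1-t)\le s+t$. \qed

\section{Proof of Lemma \ref{lem:master}}\label{app:master}
Since $\ell^*\ge1$ on $\mV$, the function $\Gamma_\mV$ is bounded on a ball of some radius $\theta>0$ around $\ell^*$. To see this, take $\Sig$ to be a small multiple of the identity. By \eqref{eq:star},
\[
\max_\ell\mL(\x,\bpi;\ell)\ge\ip{\ell^*}{\bpi}+\theta\|\bc+\bpi-\tilde\x\|-\mathrm{const},
\]
and $\ip{\ell^*}{\bpi}\ge\|\bpi\|/(2R)$ on the closed cone $\mC_\mV$. So the outer minimum is attained. As $\Gamma_\mV$ is closed and strongly convex, its conjugate is finite and differentiable, with gradient equal to the inner maximizer. The first-order condition for the outer minimum then says that a minimizer and its inner maximizer form a saddle point.

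(a) Near $\bpi$, the saddle function depends on the multiplier through the linear function $\bpi\mapsto\ip{\ell}{\bpi}-2\ip{\bb}{\bpi_\E}$. A linear function with a local minimum on a convex cone is nonnegative on the cone and vanishes at that minimum. Also, $\x$ minimizes $\hat f-\ell$. Both claims follow.

(b) Only functions $\ell$ with $\Gamma_\mV(\ell)<\infty$ matter, and these are nonnegative on $\mC_\mV$. Initially, $\hat f(\zero)=0$, so the choice $\x=\zero$, $\bpi=\zero$ gives $\Phi\le0$. Enlarging $\mY$ lowers $\hat f$. Enlarging $\mV$ raises $\Gamma_\mV$ and enlarges the cone. Shrinking $\bc$ lowers $\ip{\ell}{\bc}$. After either of the last two operations in (b), the new saddle function at $(\x,\zero)$ exceeds the old one at $(\x,\bpi)$ by at most $H$, for every such $\ell$.

(c) Inequality \eqref{eq:model} at $\y=\zero$ gives $\ell'(\zero)+\frac12\|\nabla\ell'-\nabla f(\zero)\|^2\le\alpha$. Thus $0\le\ell'(\zero)\le2$, so $\ell'(\zero)^2\le2\ell'(\zero)$, and the norm bound follows. The bound on $\Phi$ follows from $\Phi\ge\mL(\x,\bpi;\ell')$ and $\ip{\ell'}{\bpi}\ge0$. \qed

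\begin{thebibliography}{99}\small
\bibitem{coupling} Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
\bibitem{fista} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{cw} K. Crammer, M. Dredze and F. Pereira. Exact convex confidence-weighted learning. \emph{NIPS}, 2008.
\bibitem{dpw} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37, 2013.
\bibitem{garber20} D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. \emph{NeurIPS}, 2020.
\bibitem{garber} D. Garber. Accelerated Frank-Wolfe algorithms: Complementarity conditions and sparsity. arXiv:2511.02821.
\bibitem{garberDI} D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
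\bibitem{garberSpec} D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
\bibitem{garberWPO} D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
\bibitem{gladin} E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
\bibitem{gm} J. Gu\'elat and P. Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.}, 35, 1986.
\bibitem{hwp} J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{jaggi} M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
\bibitem{cgs} G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26, 2016.
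\bibitem{mbgm} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{tke} S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Math. Dokl.}, 37, 1988.
\bibitem{thg} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\end{thebibliography}

\end{document}
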